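\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\m}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\Cw}{C_{\mathrm{w}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\allowdisplaybreaks

\title{The Capacity of Randomly Rotated Gaussian Channels Known Only to the Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
An arbitrary deterministic channel with outputs of bounded power in $\RR^n$ is followed by a uniformly random rotation, known only to the encoder, and by white Gaussian noise. We prove that as $n$ grows, the optimal distortion of a finite-alphabet memoryless source is $D(C)$, where the capacity $C$ is an explicit transform of the Wills functional of the channel's image. A single decoder attains it for all sources and all channels with $C$ bounded away from zero. We also find the limiting capacity per antenna of large real MIMO channels with memoryless isotropic fading known only to the transmitter, assuming a limiting spectrum and mild norm bounds. It equals the white-input log-determinant. For square i.i.d.\ Gaussian fading, channel knowledge at the transmitter alone is thus asymptotically worth exactly as much as channel knowledge at the receiver alone.
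\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $n$ samples of a memoryless source $P_S$ are to be sent through a function $f$ that is known to the encoder, but is far too complex for the decoder to learn. Ordentlich and Shayevitz~\cite{os15} showed that this ignorance typically costs nothing. Their subset--universal source code gives one decoder that, for almost every $f$ with $e^{nR}$ possible outputs, approaches the distortion-rate function $D_{P_S}(R)$.

This conclusion depends on the encoder having exact control of the channel output. What can be achieved when the output of $f$ is observed in noise? The decoder must now merge nearby outputs, and it must decide how to do so without knowing which outputs are reachable. Is its ignorance still free, and if not, what does it cost?

We answer these questions for white Gaussian noise. In the noiseless problem, ``almost every channel'' amounts to a uniformly random relabeling of the outputs. The natural relabelings of $\RR^n$, which preserve both the noise law and the signal power, are the orthogonal maps. We therefore study the channel
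\begin{align}
Y=\Omega f(x)+Z,\qquad Z\sim\m{N}(0,I_n),\label{model}
\end{align}
where $f$ is an arbitrary function whose image $K\subset\RR^n$ has bounded power, and $\Omega$ is a Haar distributed orthogonal matrix, called a rotation for short. The encoder knows $f$ and $\Omega$. The decoder sees only the $n$ entries of $Y$, whereas $\Omega$ has $n(n-1)/2$ degrees of freedom.

The optimal distortion turns out to be $D_{P_S}(C(K))$, where
\begin{align}
C(K)&\triangleq\sup_{\lambda>0}\left\{\frac1n\log W_\lambda(K)-\frac{\lambda}{2}\right\},\label{defC}\\
W_\lambda(K)&\triangleq\left(\frac{\lambda}{2\pi}\right)^{n/2}\int_{\RR^n}e^{-\frac{\lambda}{2}\dist(u,K)^2}du.\nonumber
\end{align}
Up to scaling, $W_\lambda$ is the Wills functional of convex geometry~\cite{hadwiger75,vitale96}, although $K$ need not be convex here. Mourtada~\cite{mourtada23} studied its logarithm as the minimax regret in universal coding of Gaussian sequences. In our setting it determines a capacity.

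Noise makes the decoder's ignorance costly. For a linear channel $f(x)=Hx$ with $\|x\|^2\leq nP$, the formula gives
\begin{align}
C(K)=\frac{1}{2n}\log\det(I+PHH^T)+O(n^{-1/2}).\label{linear}
\end{align}
Although the encoder knows every eigenmode of the channel, it gains nothing from water-filling. We show that this remains true when one codes over many independent fading realizations, even if all of them are revealed to the encoder in advance. This determines the capacity per antenna of large real MIMO channels with memoryless isotropic fading known only to the transmitter.

The main work is the converse, which must rule out decoding regions of every shape. We show that the set of signals that a decoder maps to a typical message has a small value of $C$. We also show that two sets whose values of $C$ are too small are unlikely to meet after one of them is rotated. Both statements are proved for weighted sets, so that they apply directly to mutual information.

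\section{Main Results}
\label{sec:main}

Logarithms are natural. We write $I(\cdot\,;\cdot)$ for mutual information, $D(\cdot\|\cdot)$ for KL-divergence, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. The density of $\m{N}(v,I_n)$ is $N_v$, and
\begin{align}
\m{B}_\Gamma\triangleq\{v\in\RR^n \ : \ \|v\|^2\leq n\Gamma\}.\nonumber
\end{align}

Let $\m{S}$ and $\hat{\m{S}}$ be finite source and reconstruction alphabets, and let $d:\m{S}\times\hat{\m{S}}\to[0,d_{\max}]$ be a distortion measure, extended to sequences by averaging. The distortion-rate function of a discrete memoryless source (DMS) with pmf $P_S$ is
\begin{align}
D_{P_S}(R)\triangleq\min_{P_{\hat S|S}:\,I(S;\hat S)\leq R}\EE\, d(S,\hat S).\nonumber
\end{align}

The function $f$ in~\eqref{model} matters only through its image, so by a \emph{channel} we mean a nonempty compact set $K\subset\RR^n$. A \emph{decoder} is a Borel map $g:\RR^n\to\hat{\m{S}}^n$. With the best encoder for $g$, $K$ and $\Omega$, the expected distortion is
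\begin{align}
\Delta(g,\Omega K)\triangleq\EE_{S^n}\min_{v\in K}\EE_Z\, d\big(S^n,g(\Omega v+Z)\big).\nonumber
\end{align}

\begin{theorem}
\label{thm:main}
Fix $\m{S}$, $\hat{\m{S}}$, $d$, $\Gamma>0$ and $0<\delta<1$. The following hold for all $n$ large enough.
\begin{itemize}
\item[(a)] There is a decoder $g$ such that for every pmf $P_S$ and every channel $K\subset\m{B}_\Gamma$ with $C(K)\geq\delta$,
\begin{align}
\Pr\big(\Delta(g,\Omega K)>D_{P_S}(C(K)-\delta)+\delta\big)\leq\delta.\nonumber
\end{align}
\item[(b)] For every pmf $P_S$, every channel $K\subset\m{B}_\Gamma$ and every decoder $g$, which may depend on $P_S$ and $K$,
\begin{align}
\Pr\big(\Delta(g,\Omega K)<D_{P_S}(C(K)+\delta)\big)\leq e^{-n\delta/2}.\nonumber
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}
The quantity $C(K)$ is also the capacity for sending one of $M$ equiprobable messages, with the error probability $\varepsilon$ averaged over $\Omega$. Lemma~\ref{lem:code} gives $\varepsilon\to0$ if $\log M\leq n(C(K)-\delta)$. Lemma~\ref{lem:converse} and Fano's inequality give $(1-\varepsilon)\log M\leq n(C(K)+\delta)+\log2$ for every code. Source-channel separation is therefore optimal.
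\end{remark}

\begin{remark}
The rate in~\cite{os15} reappears when the noise is weak. If $K$ is finite then $W_\lambda(K)\leq|K|$. If its points are at least $r\sqrt n$ apart, the open balls of radius $r\sqrt n/2$ around them are disjoint, and Markov's inequality gives $W_\lambda(K)\geq|K|/2$ at $\lambda=8/r^2$. Hence $0\leq\frac1n\log|K|-C(K)\leq4/r^2+1/n$.
\end{remark}

\vspace{1mm}

Our second result concerns the fading channel
\begin{align}
Y_i=H_iX_i+Z_i,\qquad i=1,\ldots,T.\label{fading}
\end{align}
The $H_i$ are i.i.d.\ copies of a real $n\times k_n$ random matrix $H$, and the $Z_i$ are i.i.d.\ $\m{N}(0,I_n)$ and independent of them. The transmitter knows the fading, either causally ($H_1,\ldots,H_i$ at time $i$) or noncausally, and obeys $\frac1T\sum_i\EE\|X_i\|^2\leq nP$. The receiver knows only the law of $H$. Let $C_n(P)$ be the capacity per channel use, as $T\to\infty$.

When the receiver knows the fading, the capacity is classical~\cite{telatar99}. When only the transmitter does, the formulas of Shannon~\cite{shannon58} and of Gelfand and Pinsker~\cite{gp80} leave an optimization over an auxiliary variable. Kramer~\cite{kramer23} derives achievable rates for fading channels with this and other kinds of side information. The rate~\eqref{linear} is familiar from precoding for broadcast channels and uplink-downlink duality~\cite{vjg03,vt03}, so its achievability is to be expected. The usual upper bound, however, reveals the fading to the receiver and gives the larger water-filling capacity. To our knowledge, a matching converse was not known. A similar comparison arises in source coding: Harbuzova, Ordentlich and Polyanskiy~\cite{hop26} show that when only the encoder knows a quadratic distortion measure, isotropic codebooks come within $0.11$ bit of water-filling for a Gaussian source.

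\begin{theorem}
\label{thm:mimo}
Assume that the law of $H$ is invariant under left multiplication by orthogonal matrices, and that as $n\to\infty$:
\begin{itemize}
\item the empirical eigenvalue distribution of $HH^T$ converges weakly, in probability, to a nonrandom law $\pi$;
\item $\Pr(\|H\|>b)\to0$ for some $b>0$, and $\EE\|H\|^2$ stays bounded.
\end{itemize}
Then for every $P>0$, with either causal or noncausal knowledge at the transmitter,
\begin{align}
\lim_{n\to\infty}\frac{C_n(P)}{n}=\Cw(P)\triangleq\frac12\int\log(1+Pz)\,d\pi(z).\nonumber
\end{align}
\end{theorem}

\begin{remark}
The assumptions hold if $H$ has i.i.d.\ $\m{N}(0,1/n)$ entries and $k_n/n$ has a finite positive limit~\cite{bs10}. In that case $\Cw(P)$ is also the limiting capacity per antenna of the reverse link $H^T$ when only its receiver knows the fading~\cite{telatar99}. If $k_n=n$, the two links have the same law. Since $\pi$ then has mean $1$ and upper edge $4$, the ratio of $\Cw(P)$ to the limiting capacity with knowledge at both ends tends to $1/4$ as $P\to0$. Our converse does not cover complex channels, or fading that stays fixed over several channel uses.
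\end{remark}

\vspace{1mm}

Section~\ref{sec:wills} derives the information inequality behind both converses. The theorems are proved in Sections~\ref{sec:proofmain} and~\ref{sec:proofmimo}.

\section{Properties of the Wills Functional}
\label{sec:wills}

A \emph{weight} is a function $F:\RR^n\to[-\infty,\infty)$ that is bounded above and is not identically $-\infty$. Its support is the set on which it is finite. Define
\begin{align}
W_\lambda(F)&\triangleq\left(\frac{\lambda}{2\pi}\right)^{n/2}\int\sup_v e^{F(v)-\frac\lambda2\|u-v\|^2}du\nonumber\\
&=\EE\exp\sup_v\Big\{F(v)+\sqrt\lambda\ip{Z}{v}-\frac\lambda2\|v\|^2\Big\},\label{gaussrep}\\
\Lambda(F)&\triangleq\sup_{\lambda>0}\left\{\log W_\lambda(F)-\lambda n/2\right\},\nonumber
\end{align}
where~\eqref{gaussrep} follows by substituting $u=z/\sqrt\lambda$. Keeping a single $v$ and letting $\lambda\to0$ shows that $\Lambda(F)\geq\sup F$. If $F$ is $0$ on $K$ and $-\infty$ elsewhere, then $\Lambda(F)=nC(K)$.

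The next three propositions are proved in the appendix. They treat small displacements, the weights induced by a decoder, and linear channels.

\begin{proposition}
\label{prop:stable}
Let $0<\eta<1$, and let $F,F'$ be weights such that $F'(v')\leq\sup\{F(v):\|v-v'\|\leq\eta\sqrt n\}$ for all $v'$. Then
\begin{align}
\Lambda(F')\leq\Lambda(F)-\frac n2\log(1-\eta).\nonumber
\end{align}
\end{proposition}

\begin{proposition}
\label{prop:density}
Let $p$ be a probability density on $\RR^n$ for which $F(v)=-D(N_v\|p)$ is not identically $-\infty$. Then $\Lambda(F)\leq0$.
\end{proposition}

\begin{proposition}
\label{prop:linear}
Let $H$ be any real matrix with $n$ rows. For $\mu>0$, the weight $G_H(v)=-\inf\{\frac\mu2\|x\|^2:Hx=v\}$ satisfies
\begin{align}
\Lambda(G_H)=\max_{0\leq P'\leq1/\mu}\Big\{\frac12\log\det(I+P'HH^T)-\frac{\mu nP'}{2}\Big\}.\nonumber
\end{align}
For $P>0$, the channel $K=\{Hx:\|x\|^2\leq nP\}$ satisfies
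\begin{align}
0\leq\frac1{2n}\log\det(I+PHH^T)-C(K)\leq\frac{3}{\sqrt n}.\nonumber
\end{align}
\end{proposition}

We also need to bound how well a random rotation can align two weights on a sphere.

\begin{lemma}
\label{lem:rotation}
For every $\varepsilon>0$ there is a $\theta_0>0$ with the following property. Let $\theta\geq\theta_0$, $P>0$, $L>0$ and $n\geq n_0(\varepsilon,\theta,P,L)$. If each of the weights $F$ and $G$ is supported on at most $e^{Ln}$ points of the sphere $\|v\|^2=nP$, then
\begin{align}
&\log\EE\exp\max_{v,v'}\Big\{F(v)+G(v')-\frac\theta2\|v-\Omega v'\|^2\Big\}\nonumber\\
&\qquad\qquad\leq\Lambda(F)+\Lambda(G)-\frac n2\log(1+P)+n\varepsilon.\nonumber
\end{align}
\end{lemma}

This lemma, also proved in the appendix, serves the purpose that the kinematic formula serves for convex cones~\cite{almt14}. The idea of replacing a random matrix by two independent Gaussian vectors comes from the Chevet--Gordon inequalities~\cite{gordon85}, and their use with exponential moments from Stojnic~\cite{stojnic13}. Those results concern Gaussian matrices; spin glasses with Haar disorder are studied in~\cite{fw21,openai26}. Our proof compares a free energy with a test function. Following Mourrat~\cite{mourrat21}, it obtains concentration from the second-order condition at the point of contact.

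As in the duality approach to capacity bounds~\cite{lm03}, we measure output laws against a fixed reference density. We take the mixture
\begin{align}
Q\triangleq\sum_{j=1}^\infty\frac{1}{j(j+1)}\,\m{N}\big(0,(1+j/n)I_n\big).\nonumber
\end{align}
Let $\rho(v)\triangleq\frac n2\log(1+\|v\|^2/n)$. The divergence of $N_v$ from the Gaussian with index $j=\lfloor\|v\|^2\rfloor+1$ is at most $\frac n2\log(1+j/n)\leq\rho(v)+\frac12$. Also, $j(j+1)\leq(n+\|v\|^2)^2$ for $n\geq2$. Thus, for $n\geq4$ and all $v$,
\begin{align}
D(N_v\|Q)&\leq(1+4/n)\rho(v)+2\log n+1\nonumber\\
&\leq2\rho(v)+2\log n+1.\label{Qbound}
\end{align}

\begin{lemma}
\label{lem:converse}
Fix $\Gamma,\delta>0$, and let $n\geq n_0(\Gamma,\delta)$. Let $G$ be a Borel weight with $\sup G=0$ and $G\leq-2\rho$ outside $\m{B}_\Gamma$. Let an orthogonal matrix $\Omega$ and a vector $V$ with $\EE\|V\|^2<\infty$ have an \emph{arbitrary} joint law. If $Y=\Omega V+Z$ with $Z$ independent of $(\Omega,V)$, then
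\begin{align}
D(P_Y\|Q)+\EE\,G(V)\leq D(P_\Omega\|\Haar)+\Lambda(G)+n\delta.\nonumber
\end{align}
\end{lemma}

\begin{proof}
Let $p$ be the density of $Y$, and put $F(v)=-D(N_v\|p)$. The chain rule for divergence gives
\begin{align}
D(P_Y\|Q)=\EE\big[D(N_{\Omega V}\|Q)+F(\Omega V)\big],\label{golden}
\end{align}
and all terms are finite by~\eqref{Qbound}. In particular $F$ is a weight.

Take $\varepsilon=\delta/8$ in Lemma~\ref{lem:rotation}. Choose $0<\eta<1$ so small that $\theta\triangleq1/\eta\geq\theta_0$ and $2\eta-\log(1-\eta)\leq\delta/8$. For $1\leq j\leq J\triangleq\lceil2\sqrt\Gamma/\eta\rceil$, put $r_j=j\eta/2$. The sphere of radius $r_j\sqrt n$ has an $(\eta\sqrt n/2)$-net $\m{A}_j$ with at most $(1+2j)^n$ points. Set
\begin{align}
F_j(a)=\sup\{F(v):\|v-a\|\leq\eta\sqrt n\},\qquad a\in\m{A}_j,\nonumber
\end{align}
and $F_j=-\infty$ elsewhere. Define $G_j$ from $G$ in the same way. Finally, let $\Theta(\Omega)=\max\{0,\Theta_1(\Omega),\ldots,\Theta_J(\Omega)\}$, where
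\begin{align}
\Theta_j(\Omega)&=\frac n2\log(1+r_j^2)+2\eta n\nonumber\\
&\quad+\max_{a,a'\in\m{A}_j}\Big\{F_j(a)+G_j(a')-\frac\theta2\|a-\Omega a'\|^2\Big\}.\nonumber
\end{align}

We claim that for every $v\in\RR^n$ and every orthogonal $\Omega$,
\begin{align}
D(N_{\Omega v}\|Q)+F(\Omega v)+G(v)\leq\Theta(\Omega)+n\delta/2.\label{pointwise}
\end{align}
Outside $\m{B}_\Gamma$ this follows from~\eqref{Qbound}, since $F\leq0$ and $G\leq-2\rho$. For $v\in\m{B}_\Gamma$, choose $j$ with $r_j-\eta/2\leq\|v\|/\sqrt n\leq r_j$. There are $a,a'\in\m{A}_j$ within $\eta\sqrt n$ of $\Omega v$ and $v$, respectively, and then $\frac\theta2\|a-\Omega a'\|^2\leq2\eta n$. Hence $\rho(v)+F(\Omega v)+G(v)\leq\Theta_j(\Omega)$, and the first line of~\eqref{Qbound} gives~\eqref{pointwise} for large $n$.

Ignore any $j$ for which $F_j$ or $G_j$ is identically $-\infty$. For the others, Propositions~\ref{prop:stable} and~\ref{prop:density} give $\Lambda(F_j)+\Lambda(G_j)\leq\Lambda(G)-n\log(1-\eta)$. Apply Lemma~\ref{lem:rotation} with $P=r_j^2$. Since $J$ does not depend on $n$ and $\Lambda(G)\geq0$,
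\begin{align}
\int e^{\Theta}\,d\Haar\leq1+Je^{\Lambda(G)+n\delta/4}\leq e^{\Lambda(G)+n\delta/2}.\nonumber
\end{align}
By the Donsker--Varadhan inequality, $\EE\,\Theta(\Omega)\leq D(P_\Omega\|\Haar)+\Lambda(G)+n\delta/2$. Together with~\eqref{golden} and~\eqref{pointwise}, this proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

We first construct one channel decoder that serves every $K$.

\begin{lemma}
\label{lem:code}
Fix $\Gamma>0$ and $0<\delta<1$. There are Borel maps $\varphi:\RR^n\to\{1,2,\ldots\}$, one for each $n$, and a sequence $\varepsilon_n\to0$, such that for every channel $K\subset\m{B}_\Gamma$ and every integer $1\leq i\leq e^{n(C(K)-\delta)}$,
\begin{align}
\EE_\Omega\min_{v\in K}\Pr\big(\varphi(\Omega v+Z)\neq i\ \big|\ \Omega\big)\leq\varepsilon_n.\nonumber
\end{align}
\end{lemma}

The scheme is Gelfand--Pinsker binning~\cite{gp80} with spherical codewords, as in dirty paper coding~\cite{costa83,cl02}. There are too many channels for a union bound, so we impose two conditions on the codebook that do not involve $K$. Let $\sigma$ be the uniform probability measure on the unit sphere, let $\gamma=\delta/9$, and let $n$ be large in terms of $\Gamma$ and $\delta$.

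\underline{\textit{Random codebook generation:}} Let $N$ be the smallest power of two above $e^n(1+\Gamma)^{n/2}$. Draw $u_{m,j}$, $1\leq m,j\leq N$, independently from $\sigma$, and call $m$ the bin index. Let $\m{D}_{m,j}$ be the cone over the spherical cap with center $u_{m,j}$ and measure $e^{-3n\gamma}/(mj)$.

For $p,q\geq0$, let $e_{m,j}(p,q)$ be the probability, given the codebook, that $pu_{m,j}+qu^\perp+Z$ lies in a cone of some bin other than $m$. Here $u^\perp$ is a uniform unit vector orthogonal to $u_{m,j}$. Let $\m{G}_k$ be the Gegenbauer polynomial of degree $k$ for the unit sphere of $\RR^n$, normalized by $\m{G}_k(1)=1$. Call bin $m$ \emph{good} if for every power of two $J\leq N$,
\begin{align}
\sup_{k\geq1}\sum_{j,j'\leq J}\m{G}_k(\ip{u_{m,j}}{u_{m,j'}})&\leq Je^{2n\gamma},\label{good1}\\
\frac1J\sum_{j\leq J}e_{m,j}(p,q)&\leq e^{-n\gamma},\label{good2}
\end{align}
where~\eqref{good2} is required for all nonnegative integer multiples $p,q$ of $1/n$ with $p^2+q^2\leq n\Gamma$.

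For fixed $k$, the terms of~\eqref{good1} with $j<j'$ are pairwise independent, with mean $0$ and variance $1/d_k$. Here $d_k$ is the dimension of the space of spherical harmonics of degree $k$, and $d_k\geq(k+1)^2$ for $n\geq4$~\cite{groemer96}. The left side of~\eqref{good1} is nonnegative, and its mean is at most $J+(\sum_{k\geq1}2J^2/d_k)^{1/2}\leq3J$. The mean of the left side of~\eqref{good2} is at most the total measure of the caps, which is at most $e^{-3n\gamma}(1+\log N)^2$.

There are polynomially many conditions, so by Markov's inequality a given bin fails to be good with probability at most $e^{-n\gamma}$. Applying Markov's inequality again, we can fix a codebook in which, for every power of two $M\leq N$, at least half of the first $M$ bins are good. The $i$th good bin then has index $m_i\leq4i$ whenever $4i\leq N$.

\underline{\textit{Encoding:}} For a unit vector $u$, define
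\begin{align}
c(u)=\max_{v\in K}\frac{\max\{\ip uv,0\}}{\sqrt{n+\|v\|^2}},\qquad h(u)=(1-c(u)^2)^{-n/2},\nonumber
\end{align}
and let $v(u)$ be a measurable choice of maximizer. Note that $1\leq h\leq(1+\Gamma)^{n/2}$. For all $\lambda>0$ and $v\in K$,
\begin{align}
\sqrt\lambda\ip Zv-\frac\lambda2(n+\|v\|^2)\leq\frac12\|Z\|^2c(Z/\|Z\|)^2.\nonumber
\end{align}
Since $\|Z\|^2$ is chi-square and independent of $Z/\|Z\|$, it follows from~\eqref{gaussrep} that
\begin{align}
e^{nC(K)}\leq\int h\,d\sigma\leq(1+\Gamma)^{n/2}.\label{angular}
\end{align}
The range of $h$ is covered by $O(n)$ intervals $[e^\ell,e^{\ell+1})$ with integer $\ell\geq0$. Hence, for some $\ell$, the set $\m{A}=\{u:e^\ell\leq h(u)<e^{\ell+1}\}$ has measure
\begin{align}
\alpha\triangleq\sigma(\m{A})\geq e^{n(C(K)-\gamma)-\ell}.\label{alpha}
\end{align}
We may assume $C(K)\geq\delta$, as otherwise there is no admissible $i$. Then $n(\delta-\gamma)\leq\ell\leq\frac n2\log(1+\Gamma)$ and $\alpha\geq e^{-\ell}$. Let $J$ be the power of two with $e^{3n\gamma}\leq J\alpha<2e^{3n\gamma}$. These bounds and~\eqref{angular} show that $J\leq N$ and $4i\leq N$.

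To send $i$, the encoder sets $m=m_i$ and forms
\begin{align}
\m{J}=\{j\leq J \ : \ \Omega^Tu_{m,j}\in\m{A}\}.\nonumber
\end{align}
If $|\m{J}|<J\alpha/2$, it sends any point of $K$ and we count an error. Otherwise it draws $j$ uniformly from $\m{J}$ and sends $v(\Omega^Tu_{m,j})$. The noiseless output is $w_j=\Omega v(\Omega^Tu_{m,j})$. The minimum in Lemma~\ref{lem:code} is at most the error probability of this encoder.

\underline{\textit{Decoding:}} Set $\varphi(y)=i$ if $y$ lies in a cone of bin $m_i$ and in no cone of any other bin. If there is no such $i$, set $\varphi(y)=1$.

\underline{\textit{Analysis:}} An error can occur in three ways.

First, $\m{J}$ may be too small. Let $\alpha_k$ be the squared $L^2(\sigma)$ norm of the degree $k$ component of the indicator of $\m{A}$, so that $\alpha_0=\alpha^2$ and $\sum_k\alpha_k=\alpha$. The expansion in spherical harmonics gives
\begin{align}
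\Pr(\Omega^Tu\in\m{A},\ \Omega^Tu'\in\m{A})=\sum_{k\geq0}\alpha_k\m{G}_k(\ip u{u'}).\nonumber
\end{align}
Thus $\EE|\m{J}|=J\alpha$, and $\Var|\m{J}|\leq J\alpha e^{2n\gamma}$ by~\eqref{good1}. By Chebyshev's inequality, $\Pr(|\m{J}|<J\alpha/2)\leq4e^{-n\gamma}$.

Second, $w_j+Z$ may miss $\m{D}_{m,j}$. Define $c_0\geq0$ by $(1-c_0^2)^{-n/2}=e^\ell$. It is bounded away from $0$ and $1$ in terms of $\Gamma$ and $\delta$. By~\eqref{alpha}, the cap of $\m{D}_{m,j}$ has measure at least
\begin{align}
\frac{e^{-3n\gamma}}{4iJ}\geq\frac{\alpha e^{-6n\gamma}}{8e^{n(C(K)-\delta)}}\geq\frac18e^{2n\gamma}(1-c_0^2)^{n/2}.\nonumber
\end{align}
A cap $\{u':\ip u{u'}\geq c\}$ with $c\geq0$ has measure at most $(1-c^2)^{(n-1)/2}$. So, for some $\kappa=\kappa(\Gamma,\delta)>0$, the cone $\m{D}_{m,j}$ contains every $y$ with $\ip y{u_{m,j}}\geq(c_0-\kappa)\|y\|$. For $j\in\m{J}$ we have $\ip{w_j}{u_{m,j}}\geq c_0\sqrt{n+\|w_j\|^2}$. Given $\Omega$ and $j$, the variable $\|w_j+Z\|^2$ has mean $n+\|w_j\|^2$ and variance at most $(2+4\Gamma)n$, and $\ip Z{u_{m,j}}$ is standard normal. The probability of a miss therefore vanishes uniformly in $K$ and $i$.

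Third, $w_j+Z$ may fall in a cone of another bin. Given $\Omega^Tu_{m,j}=u\in\m{A}$, the vector $w_j$ is distributed as $p(u)u_{m,j}+q(u)u^\perp$, where $p(u)=\ip u{v(u)}$ and $q(u)=\sqrt{\|v(u)\|^2-p(u)^2}$. Each $j\in\m{J}$ is chosen with probability at most $2/(J\alpha)$. The probability of this error is thus at most
\begin{align}
\frac2\alpha\int_{\m{A}}\frac1J\sum_{j\leq J}e_{m,j}(p(u),q(u))\,d\sigma(u)\leq2e^{-n\gamma}+\frac2n.\nonumber
\end{align}
In the last step we rounded $p(u)$ and $q(u)$ down to multiples of $1/n$, which changes the output law by at most $1/n$ in total variation, and used~\eqref{good2}. This proves Lemma~\ref{lem:code}.

\underline{\textit{Proof of (a):}} Consider the finitely many rates $R_l=l\delta/8$ in $[0,\frac12\log(1+\Gamma)]$. By the type covering lemma~\cite{ck11}, for large $n$ there is a set $\m{C}_l\subset\hat{\m{S}}^n$ of size at most $e^{n(R_l+\delta/8)}$ that covers every source sequence within distortion $D_{\hat P}(R_l)+\delta/4$, where $\hat P$ is the type of that sequence. The map $P_S\mapsto D_{P_S}(R_l)$ is uniformly continuous. So, for large $n$, the expected distortion of $\m{C}_l$ is at most $D_{P_S}(R_l)+\delta/2$ for all $P_S$.

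List the codewords of $\m{C}_0,\m{C}_1,\ldots$ consecutively, and extend the list arbitrarily. Let $g(y)$ be entry number $\varphi(y)$ of the list, where $\varphi$ is given by Lemma~\ref{lem:code} with $\delta/2$ in place of $\delta$. If $C(K)\geq\delta$, choose $l$ with $C(K)-\delta\leq R_l\leq C(K)-7\delta/8$. The codewords of $\m{C}_l$ are among the first $e^{n(C(K)-\delta/2)}$ entries. Sending the position of the best one gives
\begin{align}
\Delta(g,\Omega K)\leq D_{P_S}(C(K)-\delta)+\delta/2+d_{\max}P_e(\Omega),\nonumber
\end{align}
where the channel decoding error probability satisfies $\EE P_e(\Omega)\leq\varepsilon_n$. Markov's inequality yields (a).

\underline{\textit{Proof of (b):}} Let $\m{E}$ be the set of rotations for which $\Delta(g,\Omega K)<D_{P_S}(C(K)+\delta)$, and suppose that $\Haar(\m{E})>e^{-n\delta/2}$. Draw $\Omega$ from Haar measure conditioned on $\m{E}$, independently of $S^n$, so that $D(P_\Omega\|\Haar)<n\delta/2$. Let $V\in K$ be the output of the best encoder, and let $Y=\Omega V+Z$.

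Apply Lemma~\ref{lem:converse} conditionally on $S^n=s^n$, with $\delta/2$ in place of $\delta$ and with $G$ equal to $0$ on $K$ and $-\infty$ elsewhere. We obtain
\begin{align}
I(S^n;g(Y))\leq\EE\,D(P_{Y|S^n}\|Q)\leq n(C(K)+\delta).\nonumber
\end{align}
By the converse of rate-distortion theory~\cite{ck11}, $\EE\,d(S^n,g(Y))\geq D_{P_S}(C(K)+\delta)$. But the left side is the average of $\Delta(g,\Omega K)$ over $\m{E}$, a contradiction.

\section{Proof of Theorem~\ref{thm:mimo}}
\label{sec:proofmimo}

By invariance we may write $H_i=\Omega_i\bar H_i$, where $\bar H_i$ is a copy of $H$ and $\Omega_i$ is an independent Haar matrix. We regard $\mathsf{S}_i=(\Omega_i,\bar H_i)$ as the channel state.

\underline{\textit{Achievability:}} Assume $\Cw(P)>0$, and fix a small $\delta>0$. The reachable outputs at time $i$ form the set $\Omega_iK_i$, where $K_i=\{\bar H_ix:\|x\|^2\leq nP\}$. By the assumptions and Proposition~\ref{prop:linear}, with probability tending to one we have $K_i\subset\m{B}_{b^2P}$ and $C(K_i)\geq\Cw(P)-\delta$.

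Let $M=\lfloor e^{n(\Cw(P)-2\delta)}\rfloor$, and let the receiver apply the map $\varphi$ of Lemma~\ref{lem:code}, with $\Gamma=b^2P$, to each $Y_i$. To send a symbol from $\{1,\ldots,M\}$, the transmitter uses $H_i$ to choose the input with $\|x\|^2\leq nP$ that is most likely to be decoded correctly. This turns~\eqref{fading} into a discrete memoryless channel with $M$ inputs and symbol error probability $o(1)$. By Fano's inequality its capacity is at least $(1-o(1))\log M-\log2$. Hence $\liminf C_n(P)/n\geq\Cw(P)$ with causal knowledge.

\underline{\textit{Converse:}} Allow noncausal knowledge. Let $\mathsf{M}$ be the message, and let $U_i=(\mathsf{M},Y^{i-1},\mathsf{S}_{i+1}^T)$. We start from the Gelfand--Pinsker bound~\cite{gp80}
\begin{align}
I(\mathsf{M};Y^T)\leq\sum_{i=1}^T\big[I(U_i;Y_i)-I(U_i;\mathsf{S}_i)\big].\label{gp}
\end{align}
It follows by telescoping the quantities $I(\mathsf{M},\mathsf{S}_{i+1}^T;Y^i)$. These are finite by~\eqref{Qbound}, because $\log(1+\|H_i\|^2\|X_i\|^2)$ is integrable. Drop the index $i$. Since $\Omega$ is Haar distributed given $\bar H$,
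\begin{align}
&I(U;Y)-I(U;\mathsf{S})\leq I(U;Y|\bar H)-I(U;\Omega|\bar H)\nonumber\\
&\qquad\leq\EE\big[D(P_{Y|U,\bar H}\|Q)-D(P_{\Omega|U,\bar H}\|\Haar)\big].\label{single}
\end{align}

Fix $\delta>0$ and $\mu>2\Cw'(P)$. Condition on $(U,\bar H)$ and put $V=\bar HX$. Suppose first that $\|\bar H\|\leq b$. The weight $G_{\bar H}$ of Proposition~\ref{prop:linear} then satisfies $G_{\bar H}(v)\leq-\mu\|v\|^2/(2b^2)$, so it meets the conditions of Lemma~\ref{lem:converse} for some $\Gamma$ depending only on $\mu$ and $b$. As $G_{\bar H}(V)\geq-\mu\|X\|^2/2$, the bracket in~\eqref{single} is at most
\begin{align}
\frac\mu2\EE\big[\|X\|^2\,\big|\,U,\bar H\big]+\Lambda(G_{\bar H})+n\delta.\nonumber
\end{align}
If $\|\bar H\|>b$, use convexity of divergence, \eqref{Qbound}, and the inequality $1+\|\bar H\|^2z\leq(1+2\|\bar H\|^2/\mu)e^{\mu z/2}$ at $z=\|X\|^2/n$. The bracket is then at most
\begin{align}
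\frac\mu2\EE\big[\|X\|^2\,\big|\,U,\bar H\big]+n\log\Big(1+\frac{2\|\bar H\|^2}{\mu}\Big)+n\delta.\nonumber
\end{align}
The logarithm is bounded in $L^2$ and $\Pr(\|\bar H\|>b)\to0$, so this term contributes $o(n)$ to the expectation.

On $\{\|\bar H\|\leq b\}$, the functions $P'\mapsto\frac1{2n}\log\det(I+P'\bar H\bar H^T)$ are uniformly Lipschitz, and they converge in probability to $\Cw(P')$. By Proposition~\ref{prop:linear}, $\Lambda(G_{\bar H})/n$ is bounded on this event and converges in probability to
\begin{align}
\max_{0\leq P'\leq1/\mu}\big\{\Cw(P')-\mu P'/2\big\}\leq\Cw(P)-P\Cw'(P),\nonumber
\end{align}
where the inequality uses concavity of $\Cw$ and $\mu/2>\Cw'(P)$.

None of these estimates depends on $T$ or on the code. Summing them in~\eqref{gp}, and using the power constraint and Fano's inequality, we get
\begin{align}
\limsup_{n\to\infty}\frac{C_n(P)}{n}\leq\Cw(P)+P\Big(\frac\mu2-\Cw'(P)\Big)+\delta.\nonumber
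\end{align}
The theorem follows by letting $\delta\downarrow0$ and $\mu\downarrow2\Cw'(P)$.

\appendix

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
If $\|v-v'\|\leq\eta\sqrt n$, convexity of the squared norm gives $\|u-v\|^2\leq\|u-v'\|^2/(1-\eta)+\eta n$. So $\|u-v'\|^2\geq(1-\eta)\|u-v\|^2-\eta n$, and with $\lambda'=(1-\eta)\lambda$,
\begin{align}
W_\lambda(F')e^{-\lambda n/2}\leq(1-\eta)^{-n/2}W_{\lambda'}(F)e^{-\lambda'n/2}.\nonumber
\end{align}
Take the supremum over $\lambda$.
\end{proof}

\vspace{1mm}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Let $Y\sim N_v$. Since $\EE\|u-Y\|^2=\|u-v\|^2+n$, Jensen's inequality gives
\begin{align}
F(v)-\frac\lambda2\|u-v\|^2-\frac{\lambda n}2&=\EE\log\frac{p(Y)e^{-\frac\lambda2\|u-Y\|^2}}{N_v(Y)}\nonumber\\
&\leq\log\int p(y)e^{-\frac\lambda2\|u-y\|^2}dy.\nonumber
\end{align}
The right side does not depend on $v$. Exponentiating and integrating over $u$ yields $W_\lambda(F)e^{-\lambda n/2}\leq1$.
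\end{proof}

\vspace{1mm}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\lambda,\mu,P>0$ satisfy $\lambda=\mu P$, and put $A=I+PHH^T$. Completing the square,
\begin{align}
\min_x\big\{\mu\|x\|^2+\lambda\|u-Hx\|^2\big\}=\lambda u^TA^{-1}u,\label{ridge}
\end{align}
with minimizer $x(u)=PH^TA^{-1}u$. Hence $W_\lambda(G_H)=(\det A)^{1/2}$. This gives the formula for $\Lambda(G_H)$; the maximum can be restricted to $P'\leq1/\mu$ because the first term has derivative at most $n/(2P')$.

Now fix $P$ and let $\mu=\lambda/P$. On $K$ we have $G_H\geq-\lambda n/2$. Thus $W_\lambda(K)e^{-\lambda n/2}\leq(\det A)^{1/2}$ for every $\lambda$, which is the upper bound on $C(K)$.

For the lower bound, let $U\sim\m{N}(0,A/\lambda)$ and $\tau=\mu\|x(U)\|^2$. If $\tau\leq\lambda n$ then $Hx(U)\in K$, so by~\eqref{ridge}
\begin{align}
W_\lambda(K)\geq(\det A)^{1/2}\,\EE\big[e^{\tau/2}\mathbf{1}\{\tau\leq\lambda n\}\big].\nonumber
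\end{align}
For every $\lambda$, the variable $\tau$ is distributed as $\sum_i\kappa_iZ_i^2$, where the $Z_i$ are independent standard normal scalars and the $\kappa_i\in[0,1)$ are the eigenvalues of $I-A^{-1}$. In particular $\Var\tau\leq2n$. Choose $\lambda n=\EE\tau+2\sqrt n$. By Chebyshev's inequality, $\lambda n-4\sqrt n\leq\tau\leq\lambda n$ with probability at least $1/2$. Therefore $W_\lambda(K)e^{-\lambda n/2}\geq\frac12e^{-2\sqrt n}(\det A)^{1/2}$.
\end{proof}

\vspace{1mm}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
Define
\begin{align}
\psi(z)=\max_{|r|<1}\Big\{zr+\frac12\log(1-r^2)\Big\}.\nonumber
\end{align}
This function is smooth and even, and $0\leq\psi(z)\leq|z|$. The maximizer is $r=\psi'(z)$, which has the sign of $z$ and solves
\begin{align}
r=z(1-r^2).\label{root}
\end{align}
It follows that $\psi(z)-z+\frac12\log z\to-\frac12$ as $z\to\infty$. We can therefore choose $\theta_0$ so that for all $\theta\geq\theta_0$ and all $P>0$,
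\begin{align}
\psi(\theta(1+P))-\psi(\theta)-\theta P\leq-\frac12\log(1+P)+\frac\varepsilon2.\nonumber
\end{align}

Put $\nu=1/P$, $q=1+\nu$ and $t_0=\theta P$. Divide the supports of $F$ and $G$ by $\sqrt P$, to obtain sets $\m{A}_1,\m{A}_2$ on the sphere of radius $\sqrt n$ with finite weights $F_1,F_2$. Taking $\lambda=\nu x$ in~\eqref{gaussrep} shows that for $x\geq0$,
\begin{align}
\log\EE\exp\max_{a\in\m{A}_1}\{F_1(a)+\sqrt x\ip Za\}\leq\Lambda(F)+\frac{nqx}2,\label{initial}
\end{align}
and the same holds for $F_2$ and $G$. By the choice of $\theta_0$, it suffices to prove
\begin{align}
&\frac1n\log\EE\exp\max_{a,b}\{F_1(a)+F_2(b)+t_0\ip a{\Omega b}\}\nonumber\\
&\qquad\leq\frac{\Lambda(F)+\Lambda(G)}n+\psi(qt_0)-\psi(\nu t_0)+\frac\varepsilon2.\label{goal}
\end{align}
Fix $\beta>1$ and $\eta>0$ with $2L/\beta+\eta t_0^2\leq\varepsilon/4$. All implied constants below depend only on $\nu$, $\beta$ and $\eta$.

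\emph{Step 1: A free energy.} Let $t\in\RR$, and let $\Sigma$ be a positive semidefinite $2\times2$ matrix. Write $\xi=\Sigma_{12}$, $y=\Sigma_{22}$ and $s=t+\xi$. Let $\zeta_1,\zeta_2\in\RR^n$ be independent of $\Omega$, with i.i.d.\ $\m{N}(0,\Sigma)$ coordinate pairs. For $(a,b)\in\m{A}_1\times\m{A}_2$, write $a_1=a$ and $a_2=\Omega b$, and define
\begin{align}
\m{H}(a,b)&=F_1(a)+F_2(b)+t\ip{a_1}{a_2}+\sum_{i=1}^2\ip{\zeta_i}{a_i},\nonumber\\
\Xi&=\frac1\beta\log\sum_{a,b}e^{\beta\m{H}(a,b)},\qquad\Phi(t,\Sigma)=\frac1n\log\EE e^{\Xi}.\nonumber
\end{align}
Note that
\begin{align}
\max\m{H}\leq\Xi\leq\max\m{H}+2Ln/\beta.\label{softmax}
\end{align}

Let $\tE$ denote expectation in the following experiment. Draw $(\Omega,\zeta_1,\zeta_2)$ from their law reweighted by $e^\Xi/\EE e^\Xi$. Then draw $(a,b)$ and $(a',b')$ independently from the pmf $e^{\beta(\m{H}-\Xi)}$. Primes refer to the second pair, and $\Var$ and $\Cov$ refer to this experiment. Set
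\begin{align}
m&=\frac1n\tE\ip{a_1}{a_2},\qquad\chi_{ij}=\frac{\beta-1}n\tE\ip{a_i}{a_j-a_j'},\nonumber\\
M&=\begin{pmatrix}1&m\\m&1\end{pmatrix}+\chi.\nonumber
\end{align}
The matrix $\chi$ is an average of conditional covariance matrices, so $\chi\succeq0$. Also, $|m|\leq1$ and $|M_{ij}|\leq\beta$.

Direct differentiation gives $\partial_t\Phi=m$ and $\EE\,\mathrm{div}_{\zeta_i}\nabla_{\zeta_j}e^\Xi=nM_{ij}\EE e^\Xi$. By Gaussian interpolation, the derivative of $\Phi$ at $\Sigma$ in the direction $\Sigma'-\Sigma$, for any $\Sigma'\succeq0$, is $\frac12\tr((\Sigma'-\Sigma)M)$. By Gaussian integration by parts,
\begin{align}
\tE\ip{\zeta_2}{a_j}=n(\Sigma M)_{2j},\quad\tE\|\zeta_2\|^2=n(\Sigma+\Sigma M\Sigma)_{22}.\label{gaussibp}
\end{align}

\emph{Step 2: An identity from rotation invariance.} The function $\m{H}$ depends on $\Omega$ only through $\ip w{a_2}$, where $w=ta_1+\zeta_2$. Define the $2\times2$ matrices
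\begin{align}
X=\tfrac1n[w\ \ a_2]^T[w\ \ a_2],\qquad R=\tfrac1n[w\ \ a_2]^T[w'\ \ a_2'].\nonumber
\end{align}
For $k<l$, let $J_{kl}=e_ke_l^T-e_le_k^T$, and let $\partial_{kl}$ denote differentiation along $\tau\mapsto e^{\tau J_{kl}}\Omega$ at $\tau=0$. Then $\partial_{kl}\m{H}=\ip w{J_{kl}a_2}$. Using $\sum J_{kl}^2=-(n-1)I$ and the Cauchy--Binet formula, with all sums taken over $k<l$, we find
\begin{align}
\sum\partial_{kl}^2\m{H}&=-n(n-1)X_{12},\nonumber\\
\sum(\partial_{kl}\m{H})^2&=n^2\det X,\nonumber\\
\sum\partial_{kl}\m{H}\,\partial_{kl}\m{H}'&=n^2\det R.\nonumber
\end{align}
Invariance of Haar measure gives
\begin{align}
0=\frac{\EE\,\partial_{kl}^2e^\Xi}{\EE e^\Xi}=\tE\big[&\partial_{kl}^2\m{H}+\beta(\partial_{kl}\m{H})^2\nonumber\\
&-(\beta-1)\partial_{kl}\m{H}\,\partial_{kl}\m{H}'\big].\nonumber
\end{align}
Summing over $k<l$ and writing $\bar X=\tE X$, we obtain
\begin{align}
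(1-1/n)\bar X_{12}=\beta\,\tE\det X-(\beta-1)\,\tE\det R.\label{haaribp}
\end{align}

\emph{Step 3: A test function.} Let
\begin{align}
\Psi(t,\Sigma)=\frac q2\tr\Sigma+\psi(qs)-\psi(\nu t)+\frac\eta2(s^2+t^2).\nonumber
\end{align}
We will show that $\Phi-\Psi$ is maximized at a point where $t$ and $\xi$ are nearly zero, so that the two sets decouple.

We have $\Xi\leq n\Phi(0,0)+n|t|+\sqrt n(\|\zeta_1\|+\|\zeta_2\|)$. The last term has mean at most $n\sqrt{2\tr\Sigma}$. It is a supremum of centered Gaussian variables with variances at most $n(\tr\Sigma+2|\xi|)$. Gaussian concentration~\cite{blm13} therefore gives
\begin{align}
\Phi(t,\Sigma)\leq\Phi(0,0)+|t|+\sqrt{2\tr\Sigma}+\tfrac12\tr\Sigma+|\xi|.\nonumber
\end{align}
Since $q>1$ and $\eta>0$, the function $\Phi-\Psi$ attains its maximum over $t\in\RR$ and $\Sigma\succeq0$ at a point with $|t|+\tr\Sigma=O(1)$. From now on $(t,\Sigma)$ is such a point.

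\emph{Step 4: Concentration at the maximum.} Write $\Sigma=BB^T$ and $\zeta_i=\sum_kB_{ik}Z_k$, with independent standard Gaussian vectors $Z_1,Z_2$. As a smooth function of $(t,B)\in\RR^5$, the difference $\Phi-\Psi$ has an unconstrained maximum at our point. The second derivative of $\Phi$ in each of these five coordinates is thus at most that of $\Psi$, which is $O(1)$.

The function $\m{H}$ is affine in each coordinate, with a slope $\omega$ equal to $\ip{a_1}{a_2}$ or to $\ip{Z_k}{a_i}$. The corresponding second derivative of $n\Phi$ is
\begin{align}
\Var\big(\tE[\omega\,|\,\Omega,Z_1,Z_2]\big)+\beta\,\tE\Var(\omega\,|\,\Omega,Z_1,Z_2)\geq\Var\omega.\nonumber
\end{align}
Hence $\ip{a_1}{a_2}$, $\ip{\zeta_2}{a_1}$ and $\ip{\zeta_2}{a_2}$ all have variance $O(n)$. Next, Gaussian integration by parts with the vector field $\zeta_2(\|\zeta_2\|^2-\tE\|\zeta_2\|^2)e^\Xi$ gives
\begin{align}
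\Var\|\zeta_2\|^2=2y\,\tE\|\zeta_2\|^2+\Cov\big(\|\zeta_2\|^2,\ip{\zeta_2}{\xi a_1+ya_2}\big).\nonumber
\end{align}
By~\eqref{gaussibp} and the Cauchy--Schwarz inequality, $\Var\|\zeta_2\|^2=O(n)$ as well. The entries of $nX$ are affine in these four variables, with bounded slopes. Therefore
\begin{align}
\|\bar X\|=O(1),\qquad\tE\|X-\bar X\|^2=O(1/n).\label{conc}
\end{align}

\emph{Step 5: Linearizing~\eqref{haaribp}.} The symmetric part of $E_0=(X+X')/2-R$ is $1/(2n)$ times the Gram matrix of $w-w'$ and $a_2-a_2'$. The determinant of a real $2\times2$ matrix is at least that of its symmetric part, so $\det E_0\geq0$. Let $E=\bar X-R$. By~\eqref{conc}, $\tE\|E_0\|^2=O(1)$ and $\tE\|E-E_0\|^2=O(1/n)$. It follows that $\tE\det E\geq-O(n^{-1/2})$. Similarly, $\tE\det X=\det\bar X+O(n^{-1/2})$.

With $\adj$ denoting the adjugate matrix,
\begin{align}
\det R=\det\bar X-\tr(\adj(\bar X)E)+\det E.\nonumber
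\end{align}
Since $w-w'=t(a_1-a_1')$, we have $(\beta-1)\tE E=A\chi A$, where $A=\mathrm{diag}(t,1)$. Substituting into~\eqref{haaribp} gives
\begin{align}
\bar X_{12}\leq\det\bar X+\tr(\adj(\bar X)A\chi A)+O(n^{-1/2}).\label{key}
\end{align}

\emph{Step 6: The first-order conditions.} Put
\begin{align}
\mu_*&=q\psi'(qs),&\mu&=\mu_*+\eta s,\nonumber\\
c_*&=\nu\psi'(\nu t),&c&=c_*-\eta t,\nonumber\\
M_0&=\begin{pmatrix}q&\mu\\\mu&q\end{pmatrix},&\chi_0&=\begin{pmatrix}\nu&c\\c&\nu\end{pmatrix}.\nonumber
\end{align}
Optimality in $t$ gives $m=\mu-c$. Optimality in $\Sigma$ gives $\tr((\Sigma'-\Sigma)(M_0-M))\geq0$ for all $\Sigma'\succeq0$. Taking $\Sigma'\succeq\Sigma$ shows that $M_0-M\succeq0$, and then taking $\Sigma'=0$ shows that $\Sigma(M_0-M)=0$. Thus
\begin{align}
0\preceq\chi\preceq\chi_0,\qquad\Sigma M=\Sigma M_0.\nonumber
\end{align}
In particular $|c|\leq\nu$. As $\bar X\succeq0$, we have $\adj(\bar X)\succeq0$, so~\eqref{key} remains true with $\chi_0$ in place of $\chi$. This reads
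\begin{align}
\bar X_{12}\leq\det(\bar X+A\chi_0A)-t^2(\nu^2-c^2)+O(n^{-1/2}).\label{key2}
\end{align}
We compute $\bar X$ from~\eqref{gaussibp} with $\Sigma M=\Sigma M_0$. Its entries are $\bar X_{22}=1$ and
\begin{align}
\bar X_{12}&=tm+\xi\mu+yq=s\mu+yq-tc,\nonumber\\
\bar X_{11}&=t^2+2t(\xi q+y\mu)+y+\xi^2q+2\xi y\mu+y^2q.\nonumber
\end{align}
Consequently,
\begin{align}
\bar X+A\chi_0A=\begin{pmatrix}s^2q+2sy\mu+y^2q+y&s\mu+yq\\s\mu+yq&q\end{pmatrix},\nonumber
\end{align}
whose determinant is $s^2(q^2-\mu^2)+yq$. The terms in $y$ cancel in~\eqref{key2}, leaving
\begin{align}
\big[s^2(q^2-\mu^2)-s\mu\big]+\big[tc-t^2(\nu^2-c^2)\big]\geq-O(n^{-1/2}).\nonumber
\end{align}

By~\eqref{root}, the first bracket would vanish if $\mu$ were $\mu_*$, and the second if $c$ were $c_*$. Since $\mu_*$ has the sign of $s$, the first bracket is at most $-\eta s^2$. The second equals $-\eta t^2(1+tc+tc_*)$. With $r=|\psi'(\nu t)|$, the bound $|c|\leq\nu$ and~\eqref{root} give
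\begin{align}
tc+tc_*\geq-\nu|t|(1-r)=-\frac r{1+r}\geq-\frac12.\nonumber
\end{align}
So the second bracket is at most $-\eta t^2/2$. We conclude that $s^2+t^2=O(n^{-1/2})$, and hence $|t|+|\xi|=O(n^{-1/4})$.

\emph{Step 7: Decoupling.} Let $\Sigma_0$ be the diagonal part of $\Sigma$. The derivatives of $\Phi$ found in Step 1 are bounded, so
\begin{align}
\max(\Phi-\Psi)\leq\Phi(0,\Sigma_0)-\frac q2\tr\Sigma_0+O(n^{-1/4}).\nonumber
\end{align}
At $(0,\Sigma_0)$ the vectors $\zeta_1$ and $\Omega^T\zeta_2$ are independent isotropic Gaussians, and $\max\m{H}$ is the sum of a maximum over $a$ and a maximum over $b$. By~\eqref{softmax} and~\eqref{initial},
\begin{align}
\max(\Phi-\Psi)\leq\frac{\Lambda(F)+\Lambda(G)}n+\frac{2L}\beta+O(n^{-1/4}).\nonumber
\end{align}
Finally, the left side of~\eqref{goal} is at most $\Phi(t_0,0)$, and $\Psi(t_0,0)=\psi(qt_0)-\psi(\nu t_0)+\eta t_0^2$. Since $2L/\beta+\eta t_0^2\leq\varepsilon/4$, inequality~\eqref{goal} holds for all large $n$.
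\end{proof}

\end{document}
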